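# Fed-RA: Federated Edge Learning with a Byzantine Minority of Servers at an Additive Cost in Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study synchronous federated edge learning with $K$ honest clients and $P$ parameter servers (PSs), of which $B<P/2$ are Byzantine. In each round a client evaluates $E$ stochastic gradients and uploads one vector to one PS. Benign PSs only average, and arithmetic is exact. The Fed-MS algorithm was proposed for this model with a claimed $\mathcal O(1/T)$ rate, but we show that it can have an error floor. We then present Fed-RA, which almost surely reproduces the output of any $R$-round algorithm written for one trusted averaging PS. It takes $R+64B$ rounds if uploads carry 22 extra scalars, and $R+\mathcal O(\sqrt{BR}+B)$ rounds otherwise. For a smooth, $\mu$-strongly convex objective with condition number $\kappa$ and gradient variance $\sigma^2$, it reaches error $\epsilon$ in $\mathcal O(B+\sqrt\kappa\log(1/\epsilon)+\sigma^2/(\mu KE\epsilon))$ rounds, under arbitrary data heterogeneity. For $K\ge2$, $\kappa\ge100$, small $\epsilon$ and large dimension, this is optimal up to a constant if PSs can be corrupted during training, or if $P-2B\le2\sqrt B$. In the same range we determine the optimal complexity for every $P>2B$ when the Byzantine set is fixed and the clients share a random seed.**

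***Index Terms*—Federated Learning, Byzantine Servers, Round Complexity, Interactive Coding.**

## I. Introduction

Federated edge learning (FEEL) moves model aggregation from data centers to edge servers, which are easier to compromise. Qi et al. [1] modeled this risk with $P$ PSs, of which an unknown minority may send arbitrary and inconsistent messages. To keep traffic low they use *sparse uploading*: each client contacts one PS per round. In their algorithm Fed-MS, this PS is random, and clients take a trimmed mean of the returned models.

Theorem 1 of [1] claims an $\mathcal O(1/T)$ rate for smooth, strongly convex local objectives with gradients bounded by $G$. Its leading constant is proportional to

$$6L\Gamma+8E^2G^2+\sigma^2+\frac{4P}{(P-2B)^2}E^2G^2+\frac{K-P}{K-1}\cdot\frac4P E^2G^2,$$

where $\Gamma$ measures heterogeneity. This bound does not improve with $K$. Moreover, the trimmed mean is biased, and Section VI shows that the claim can fail.

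The classical remedy is to repeat each upload at $2B+1$ PSs and take a majority. Under sparse uploading, this multiplies the number of rounds by $2B+1$. With accelerated mini-batch SGD and enlarged batches, it gives $\mathcal O(B\sqrt\kappa\log(1/\epsilon)+\sigma^2/(\mu KE\epsilon))$ rounds. At $P=2B+1$, this is the best guarantee we know of that follows directly from published methods.

We show that the cost of Byzantine PSs can be made additive. In our algorithm, **Fed**erated edge learning with **R**ewinding and **A**uditing (**Fed-RA**), clients use the PSs in turn and accept their answers provisionally. Short checksums undo corrupted steps and expel the PSs responsible. Our contributions are as follows.

- **Exact emulation (Theorem 1).** Any $R$-round algorithm for a trusted averaging PS runs with unchanged output in $R+64B$ rounds with 22 extra scalars per upload, or in $R+\mathcal O(\sqrt{BR}+B)$ rounds without them. No cryptography, secrets or inter-server links are used.
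- **Convergence (Theorem 2).** For a smooth, strongly convex global objective with bounded gradient variance, the error after $T$ rounds is $\mathcal O(\sigma^2/(\mu KET))$ plus a term that decays at the accelerated linear rate. This holds once $T$ exceeds a constant multiple of $B$, and the bound is free of $G$, $\Gamma$, $P$ and $B$.
- **Lower bounds (Theorem 3).** For $K\ge2$, $\kappa\ge100$, small $\epsilon$ and large dimension, we determine the optimal round complexity over all randomized algorithms in two settings: corruption during training, and a fixed Byzantine set with a shared seed. For a fixed set without a seed, our bounds match when $P-2B\le2\sqrt B$, but not in general.

**Roadmap.** Section II reviews earlier work and Section III gives the model. Section IV describes Fed-RA, and Section V analyzes it and proves the lower bounds. Section VI gives the counterexample for Fed-MS. Section VII concludes.

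## II. Related Work

**Learning with Byzantine Servers.** Robust aggregation rules such as the trimmed mean [2] were designed for a trusted PS facing Byzantine clients. ByzSGD [3] also tolerates up to a third of Byzantine servers. So does the privacy-preserving protocol of [4], which uses cryptography. Both work in asynchronous networks and rely on communication among servers. Polynomial codes recover exact sums through faulty relays [5]. Used directly here, they would make each client contact all PSs and would inflate its upload by $P/(P-2B)$, which can be as large as $2B+1$.

**Optimization with a Trusted Server.** The rate $\sqrt\kappa\log(1/\epsilon)+\sigma^2/(\mu KE\epsilon)$ is achieved by accelerated mini-batch SGD [6], [7]. It is optimal among zero-respecting algorithms when heterogeneity is high [7]. Our Lemma 5 is a version of this known upper bound, based on the similar-triangles method [8]. Lemma 7 combines the split chain of [9] with the random rotation and flattening of [10]. We prove both for completeness and do not claim these fault-free rates as new.

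**Interactive Coding and Fault Detection.** Rewinding after a failed check is due to Schulman [11]. The closest use we know is the network-wide rewinding of Fischer and Parter [12], which has a multiplicative overhead. Our potential function is of the kind used in these works, and checking once per block is also standard [13]. Expelling faulty parties comes from player elimination [14]. Selecting from a decoded list by a short hash comes from [15], [16]. Lemma 6 is a quantitative form of the two-world argument of [17].

Our contribution is a protocol that runs these mechanisms concurrently, through servers that only average, in a constant number of scalars. This yields the additive overhead and the tight bounds.

## III. System Model and Problem Definitions

### A. Federated Edge Learning Model with Byzantine PSs

Clients $0,\dots,K-1$ minimize $F=\frac1K\sum_kF_k$ over $\mathbb R^d$. Client $k$ accesses $F_k$ only through stochastic gradients $\nabla F_k(w,\xi)$ on independently drawn mini-batches $\xi$, which it may reuse. As in [1], a round has three stages.

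- **Local Training.** Each client evaluates at most $E$ stochastic gradients.
- **Model Aggregation.** Each client uploads one vector to one PS of its choice.
- **Model Dissemination.** Each benign PS that received uploads broadcasts their average to all clients.

Clients know which PS sent each message, and there are no other links. Missing or malformed replies are read as zero. Arithmetic is exact. Uploads lie in $\mathbb R^d$ in the *plain format* of [1], and in $\mathbb R^{d+22}$ in the *extended format*.

**Capability and Knowledge of Byzantine PSs.** At most $B$ PSs are Byzantine, where $1\le B<P/2$. They collude and may send different messages to different clients. They know all data and the entire current state, but not future coin tosses. A *static* adversary fixes the Byzantine set in advance, as in [1]. A *dynamic* adversary may take over PSs at any moment, up to $B$ in total. A PS is benign if it is never taken over.

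**Capability and Knowledge of Clients.** Clients are honest, know $P$ and $B$, and toss their own coins. Where stated, they also share a public random *seed*, drawn after a static adversary has chosen its set.

### B. Problem Definition

A *trusted algorithm* $\mathcal A$ is an algorithm for the plain format with a single benign PS. Each client has a random tape that contains its mini-batches and coins. Its upload in each round is a function of its tape and the earlier replies, defined for all possible replies. FedAvg is an example. For given tapes, the *trusted run* is the execution with a benign PS.

We have two goals. The first is to reproduce the trusted run at every client in few rounds. The second is to minimize the number of rounds needed for every client's output $\hat w$ to satisfy $\mathbb EF(\hat w)-F^*\le\epsilon$.

## IV. Byzantine-resilient FEEL Algorithm

### A. Challenges and Solutions

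The first challenge is that a false reply may reach only some clients, who then hold different histories without knowing it. Averaging can detect this, because numbers are all equal exactly when their mean square equals their squared mean. Each client therefore uploads a random linear fingerprint of its received history, together with its square. A second fingerprint, of its own uploads, tests whether the replies were true averages. When a test fails, the clients with longer histories step back.

The second challenge is that almost half of the PSs can lie at every turn, including about the tests. Rewinding alone may then make no progress. We therefore audit the PSs in the background, so that each can lie at most eight times. Training does not wait for the audits.

### B. Detailed Description for Algorithm Design

For a finite real sequence $v=(v_0,v_1,\dots)$, write $v[\theta]=\sum_jv_j\theta^j$. Lists of vectors are concatenated first. A *fresh coin* is a new uniform sample from $[0,1]$, independent of the past and of the tapes.

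**Slots and epochs.** Extend $\mathcal A$ by idle rounds with zero uploads, and cut it into *blocks* of $m$ rounds. In a *slot*, the clients run one block through one PS and send that PS a header of 22 scalars. The header has five check fields and 17 audit fields. In the plain format it takes $h=\lceil22/d\rceil$ additional rounds. In the extended format we take $m=1$ and append it to the upload.

Initially PSs $0,\dots,2B$ are *active*. An *epoch* gives one slot to each active PS.

**Stacks.** Client $k$ keeps a stack of $H_k$ records. A record holds the uploads, replies and final local state of one block. Define

$$U_k=(H_k,\text{ all uploads in the stack}),\qquad V_k=(H_k,\text{ all replies in the stack}).$$

When a block is run again, the client uses the same tape.

**Algorithm 1: Fed-RA**

*For each PS:* broadcast the average of the received vectors.

*For each client $k$:* start with an empty stack and $\theta_k=0$. In each epoch, for each active PS $i$ in increasing order:

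1. Run block $H_k+1$ of $\mathcal A$ through PS $i$, starting from the state on top of the stack (the initial state if it is empty).
2. Send the audit fields and the check fields $(H_k,\ U_k[\theta_k],\ V_k[\theta_k],\ V_k[\theta_k]^2,\ \omega_k)$. Here $\omega_0$ is $K$ times a fresh coin, and $\omega_k=0$ for $k\ne0$.
3. Let $(\bar H,\bar U,\bar V,\bar S,\theta')$ be the reply to the check fields. Set $\theta_k=\theta'$.
4. If $\bar U=\bar V$ and $\bar S=\bar V^2$, push the new record. Otherwise discard it, and pop the top record if $H_k\ge\max\{\bar H,1\}$.

At the end, read the output of $\mathcal A$ from the stack. If any instruction is ever undefined, stop and output the initial model.

**Audits.** The audit fields implement three procedures.

- **Vote** (one epoch, one field). Each client sends its scalar input in every slot and adopts the value returned at least $B+1$ times.
- **Coin** (one epoch, one field). Client 0 draws a fresh coin $\theta$, and the clients run Vote on $(K\theta,0,\dots,0)$.
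- **Mean** (three epochs, using six, one and one fields). Client $k$ has an input $x_k\in\mathbb R^{2B+1}$. In the first epoch it sends $x_k[6i],\dots,x_k[6i+5]$ to each active PS $i$. It lists all $x\in\mathbb R^{2B+1}$ that agree with all six replies of at least $B+1$ PSs. The clients then obtain $\theta$ by Coin and run Vote on $x_k[\theta]$. Each adopts the listed $x$ for which $x[\theta]$ equals the result.

A client's *main upload* in a slot consists of its block uploads and check fields. For epoch $j$, let $y_{k,i}$ be the main upload of client $k$ to PS $i$, and let $\tilde y_{k,i}$ be the reply. Both are zero for inactive $i$. The audit of epoch $j$ occupies epochs $j+1,\dots,j+7$:

1. Obtain $\theta$ by Coin.
2. Run Mean on the vectors $(y_{k,i}[\theta])_{i=0}^{2B}$. Call the result $(p_i)_i$.
3. Run Mean on the vectors $(\mathbf 1\{\tilde y_{k,i}[\theta]\ne p_i\})_{i=0}^{2B}$. Deactivate every PS whose entry in the result is positive.

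At most seven audits run at once, each at a different stage. Together they use $1+8+8=17$ fields.

## V. Convergence Analysis

### A. Notations and Assumptions

PS $i$ *lies* in a slot if $\tilde y_{k,i}\ne\frac1K\sum_{k'}y_{k',i}$ for some client $k$. A slot is *clean* if neither it nor the preceding slot contains a lie. Let $H=\max_kH_k$. Let $c$ be the largest integer such that every stack begins with that client's first $c$ records of the trusted run. Thus $c\le H$.

Subsection B needs no assumption on $F$. Afterwards we use the following.

**Assumption 1.** *$F$ is $L$-smooth and $\mu$-strongly convex, with minimizer $w^*$ and $\kappa=L/\mu$.*

**Assumption 2.** *For all $k$ and $w$, the gradient $\nabla F_k(w,\xi)$ has mean $\nabla F_k(w)$ and variance at most $\sigma_k^2$. We write $\sigma^2=\frac1K\sum_k\sigma_k^2$.*

**Assumption 3.** *The clients know $L$, $\mu$, an initial model $w_0$ and a bound $D\ge\|w_0-w^*\|$.*

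### B. Analysis for auditing and rewinding

We repeatedly use one fact: a nonzero polynomial that is determined before a fresh coin is drawn almost surely does not vanish at that coin. Throughout this subsection the tapes are fixed and the adversary may be dynamic.

**Lemma 1.** *Suppose that, in the epochs concerned, all clients have the same active set and it contains every benign PS among $0,\dots,2B$. Then almost surely Vote and Mean give every client the average of the inputs, and Coin gives every client the coin.*

*Proof.* At least $B+1$ active PSs return the true average, and at most $B$ return anything else. This proves the claims for Vote and Coin.

In Mean, linearity shows that every client's list contains $\frac1K\sum_kx_k$. Two distinct polynomials of degree at most $2B$ agree at no more than $2B$ points. So at most $B/3$ PSs can support both of two list members. Three members would therefore need at least $3(B+1)-B>2B+1$ PSs. Hence each list has at most two members. The lists are fixed before the coin is drawn, so almost surely the coin separates the members of each list. Vote then selects the average. ■

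**Lemma 2.** *Almost surely, the clients always agree on the active set, no benign PS is deactivated, and at most $8B$ slots contain a lie.*

*Proof.* We use induction on epochs. Suppose the first two claims hold up to and including epoch $j+7$. Then Lemma 1 applies to the audit of epoch $j$, so $p_i=\bar y_i[\theta]$, where $\bar y_i=\frac1K\sum_ky_{k,i}$.

The sequences $\tilde y_{k,i}-\bar y_i$ are fixed before $\theta$ is drawn. Almost surely, the indicator of client $k$ for PS $i$ is therefore 1 exactly when $\tilde y_{k,i}\ne\bar y_i$. All clients thus deactivate exactly the PSs that lied in epoch $j$, which continues the induction.

A PS that first lies in epoch $j$ can lie only in epochs $j,\dots,j+7$, once in each. ■

**Lemma 3.** *Almost surely, in every clean slot, the test in step 4 passes at all clients if $c=H$ at the start of the slot, and fails at all clients otherwise.*

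*Proof.* We first show that $c=H$ is equivalent to the polynomial identities

$$V_0[\cdot]=\dots=V_{K-1}[\cdot]=\frac1K\sum_kU_k[\cdot].\tag{1}$$

If $c=H$, all stacks hold equally long prefixes of the trusted run, and (1) holds. Conversely, assume (1). The constant coefficients show that all heights are equal. The other coefficients show that every stored reply is the average of the corresponding stored uploads. Every stored upload was computed by $\mathcal A$ from the replies stored before it. Induction on rounds shows that the stacks follow the trusted run, so $c=H$.

In the first slot all stacks are empty and the claim is immediate. In a later clean slot, every $\theta_k$ equals the coin $\theta$ drawn in the preceding slot. That slot had no lie. Hence the current stacks are those obtained by answering its main uploads truthfully, and these stacks are determined before $\theta$ is drawn. Almost surely, then, (1) holds if and only if it holds at $\theta$.

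The current replies are true averages. So $\bar S=\bar V^2$ says that all $V_k[\theta]$ are equal, and $\bar U=\bar V$ supplies the remaining equality. ■

**Lemma 4.** *Almost surely, $c\ge t-64B$ after $t$ slots, for every $t$.*

*Proof.* Let $\Phi=2c-H$. Initially $\Phi=0$, and always $\Phi\le c$. In any slot each stack changes by at most one push or pop. So $c$ falls by at most 1, $H$ rises by at most 1, and $\Phi$ falls by at most 3.

Now consider a clean slot and apply Lemma 3.

- If $c=H$, every client pushes its next record of the trusted run. Then $\Phi$ rises by 1.
- If $c<H$, nobody pushes. All heights are at least $c$ and one exceeds $c$, so $c<\bar H\le H$. Every client of height $H$ pops, and no client of height $c$ does. Thus $H$ falls by 1, $c$ is unchanged, and $\Phi$ rises by 1.

By Lemma 2, at most $16B$ slots are not clean. Hence $\Phi\ge t-4\cdot16B$. ■

**Theorem 1.** *Let $1\le B<P/2$. Against any static or dynamic adversary, $T$ rounds of Fed-RA almost surely give every client the first $R$ rounds of the trusted run, where*

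- *$R=T-64B$ in the extended format, for $T>64B$;*
- *$R\ge T-20\sqrt{hBT}\ge T/2$ in the plain format, for $T\ge1600hB$ and $m=\lceil\sqrt{hT/(65B)}\rceil$.*

*Here $h\le22$, and $h=1$ when $d\ge22$.*

*Proof.* In the extended format a slot is one round, and Lemma 4 applies directly. In the plain format, Lemma 4 gives

$$R=m\Big(\Big\lfloor\frac T{m+h}\Big\rfloor-64B\Big)\ge T-\frac{hT}m-65Bm\ge T-2\sqrt{65hBT}-65B.$$

For $T\ge1600hB$ we have $65B\le2\sqrt{hBT}$ and $\sqrt{hBT}\le T/40$. The claim follows. ■

In particular, $R+\mathcal O(\sqrt{BR}+B)$ plain rounds suffice for $R$ trusted rounds. The outputs agree for every choice of tapes, so the adversary cannot bias the gradient noise by forcing rewinds. Every guarantee on the output of $\mathcal A$ carries over, including non-convex and high-probability guarantees.

### C. Analysis for accelerated mini-batch SGD

We now choose $\mathcal A$. Let $\ell=4\sqrt\kappa$, $q=1+1/\ell$ and $n=\lfloor R/2\rfloor$. Define

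$$\delta_r=q^{\min\{r,n\}},\quad\beta_r=\sum_{j<r}\delta_j,\quad A_r=\frac{\beta_r^2}{16L},\quad a_r=A_{r+1}-A_r,\quad M_r=1+\mu A_r.$$

Let $X$ be the ball of radius $D$ around $w_0$, and set $x_0=z_0=w_0$. In round $r=0,\dots,R-1$, every client computes $y_r=(A_rx_r+a_rz_r)/A_{r+1}$ and uploads the mean of $E$ new stochastic gradients at $y_r$. On receiving the average $g_r$, it sets

$$z_{r+1}=\mathrm{Proj}_X\Big(\frac{w_0+\sum_{j\le r}a_j(\mu y_j-g_j)}{M_{r+1}}\Big),\qquad x_{r+1}=\frac{A_rx_r+a_rz_{r+1}}{A_{r+1}}.\tag{2}$$

**Lemma 5.** *Under Assumptions 1–3, the trusted run satisfies*

$$\mathbb EF(x_R)-F^*\le\frac{40LD^2}{R^2}e^{-R/(5\sqrt\kappa)}+\frac{41\sigma^2}{\mu KER}.$$

*Proof.* We have $M_r=1+\beta_r^2/\ell^2$ and $\delta_r\le1+\beta_r/\ell\le\sqrt{2M_r}$. Also $a_r=\delta_r(2\beta_r+\delta_r)/(16L)$. The factor $2\beta_r+\delta_r$ is at most $2\beta_{r+1}$, and is also at most $\frac94\ell(1+\beta_r/\ell)$. Finally, $\beta_R\ge R\delta_n/2$. These facts give

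$$\frac{La_r^2}{A_{r+1}}\le\frac{M_r}2,\qquad\frac{a_r^2}{M_r}\le\frac{81\delta_n^2}{128L\mu},\qquad A_R\ge\frac{R^2\delta_n^2}{64L}.\tag{3}$$

The point $z_r$ minimizes over $X$ the $M_r$-strongly convex function

$$\psi_r(w)=\tfrac12\|w-w_0\|^2+\sum_{j<r}a_j\big(F(y_j)+\langle g_j,w-y_j\rangle+\tfrac\mu2\|w-y_j\|^2\big).$$

Write $\psi_r^*=\psi_r(z_r)$ and $\Delta_r=z_{r+1}-z_r$. Then

$$\psi_{r+1}^*\ge\psi_r^*+\tfrac{M_r}2\|\Delta_r\|^2+a_r\big(F(y_r)+\langle g_r,z_{r+1}-y_r\rangle\big).$$

Since $x_{r+1}-y_r=a_r\Delta_r/A_{r+1}$, smoothness, convexity and (3) give

$$A_{r+1}F(x_{r+1})\le A_rF(x_r)+a_r\big(F(y_r)+\langle\nabla F(y_r),z_{r+1}-y_r\rangle\big)+\tfrac{M_r}4\|\Delta_r\|^2.$$

Put $\varepsilon_r=g_r-\nabla F(y_r)$ and $W_r=A_rF(x_r)-\psi_r^*$. Subtracting the two inequalities and completing the square in $\Delta_r$ yields

$$W_{r+1}\le W_r-a_r\langle\varepsilon_r,z_r-y_r\rangle+\frac{a_r^2}{M_r}\|\varepsilon_r\|^2.$$

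Given the past, $\varepsilon_r$ has mean zero and second moment at most $\sigma^2/(KE)$. Moreover $W_0=0$, and strong convexity gives $\mathbb E\psi_R^*\le\mathbb E\psi_R(w^*)\le D^2/2+A_RF^*$. Therefore

$$\mathbb EF(x_R)-F^*\le\frac{D^2}{2A_R}+\frac{\sigma^2}{KEA_R}\sum_{r<R}\frac{a_r^2}{M_r}.$$

Now apply (3) and $\delta_n^{-2}\le q^{1-R}\le\frac54e^{-R/(5\sqrt\kappa)}$. ■

### D. Convergence Analysis of Fed-RA

**Theorem 2.** *Suppose Assumptions 1–3 hold and $1\le B<P/2$. Run Fed-RA with (2), with $T$ and $R$ as in Theorem 1. Against any static or dynamic adversary, all clients almost surely output the same model $\hat w$, and*

$$\mathbb EF(\hat w)-F^*\le\frac{40LD^2}{R^2}e^{-R/(5\sqrt\kappa)}+\frac{41\sigma^2}{\mu KER}.$$

*In particular, in the plain format with $T\ge1600hB$,*

$$\mathbb EF(\hat w)-F^*\le\frac{160LD^2}{T^2}e^{-T/(10\sqrt\kappa)}+\frac{82\sigma^2}{\mu KET}.$$

*Proof.* By Theorem 1, every client obtains the point $x_R$ of the trusted run. Apply Lemma 5, and use $R\ge T/2$ for the second bound. ■

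### E. Analysis for optimality

The lower bounds below hold for all randomized algorithms, with a shared seed and with uploads of any length. In each instance $w_0=0$, and every $F_k$ is itself $L$-smooth and $\mu$-strongly convex. The *error* of an algorithm is the supremum of $\mathbb EF(\hat w)-F^*$ over clients, instances and adversaries. Let $\gamma=1-2B/P$.

We use the Bretagnolle–Huber inequality [18, Ch. 2]: any test between two equally likely distributions with Kullback–Leibler divergence at most $I$ errs with probability at least $e^{-I}/4$.

**Lemma 6.** *Let $K\ge2$. Against a dynamic adversary, any algorithm with $T\le B$ rounds has error at least $LD^2/4$. Against a static adversary, if $\gamma\le1/2$ and $T\le B/4$, the error is at least $\frac18LD^2e^{-34\gamma^2T}$.*

*Proof.* Fix a unit vector $u$ and draw a uniform sign $s$. Let $F_0(w)=\frac L2\|w-sKDu\|^2$ and $F_k(w)=\frac L2\|w\|^2$ for $k\ge1$, with exact gradients. Then $w^*=sDu$. View the sign of $\langle\hat w,u\rangle$ at client 1 as a guess of $s$. A wrong guess costs at least $LD^2/2$.

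A dynamic adversary takes over each PS that client 0 addresses and makes it ignore that upload. The view of client 1 is then independent of $s$. This proves the first claim.

A static adversary chooses a uniformly random set of $B$ PSs. Give these PSs the label $-s$ and all others the label $s$. Consider two copies of client 0, one for each sign, with independent private coins. The real client is copy $s$, and the adversary simulates copy $-s$. Each Byzantine PS follows the protocol, except that it hears the simulated copy in place of the real one.

Thus every PS hears exactly the copy that matches its label. The view of client 1 is a function of the coins and the labels, and this function does not depend on $s$. It reads at most two labels per round, namely those of the PSs addressed by the two copies. So the guess is a randomized test based on $2T\le B/2$ labels drawn without replacement. The number of minus labels is $B$ if $s=+1$, and $P-B$ otherwise.

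After $j\le B/2$ draws with $x$ minus labels, the two probabilities of drawing another minus label are

$$p=\frac{B-x}{P-j},\qquad p'=\frac{P-B-x}{P-j}.$$

Since $P/4\le B<P/2$, we have $|p-p'|\le4\gamma/3$ and $p'\in[1/4,7/8]$. The divergence of one draw is at most $(p-p')^2/(p'(1-p'))\le17\gamma^2$. By the chain rule the total is at most $34\gamma^2T$, and the second claim follows. ■

**Lemma 7.** *Let $K\ge2$ and $\kappa\ge100$. For every $T\ge1$ and all sufficiently large $d$, even when all PSs are benign, any $T$-round algorithm has error at least*

$$\max\Big\{\frac{\mu D^2}{128}e^{-20T/\sqrt\kappa},\ \frac1{44}\min\Big\{\mu D^2,\frac{\sigma^2}{\mu KET}\Big\}\Big\}.$$

*Proof.* For the second term we may assume $\sigma>0$. Take $u$ and $s$ as above. Give all clients the gradients $\mu(w-\xi u)$, where $\xi\sim\mathcal N(s\nu,\sigma^2/\mu^2)$ and $\nu=\min\{D,\sigma/(\mu\sqrt{2KET})\}$. The two laws of $KET$ samples have divergence at most 1. A wrong sign costs $\mu\nu^2/2$, so the error is at least $\mu\nu^2/(8e)$. It remains to prove the first term.

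*The instance.* Let $\lambda=L/12$, and let $\zeta\in(0,1)$ solve $\lambda(1-\zeta)^2=2\mu\zeta$. Then $1-\zeta\le5/\sqrt\kappa\le1/2$, so $\zeta\ge e^{-10/\sqrt\kappa}$. Choose $\rho>0$ so that the sequence $(\rho\zeta^j)_{j\ge1}$ has norm $D/2$.

For parameters $J>T$ and $\tau>0$, let $\phi(t)=\frac12(|t|-\tau)_+^2$. Draw a uniformly random orthonormal frame $u_1,\dots,u_J$. Put $v_j=\langle u_j,w\rangle$, $v_0=\rho$ and $v_{J+1}=0$. For $1\le j\le J+1$, call $\phi(v_{j-1}-v_j)$ *link $j$*.

Assign the odd links to a group of $\lceil K/2\rceil$ clients and the even links to the remaining clients. For a client in a group of size $K'\ge K/3$, let $f_k$ be $\lambda K/K'$ times the sum of its links. Then $f_k$ is convex and $L/2$-smooth. For $\|w\|\ge r_0=\max\{\rho,D\}$, we have $f_k(w)=\mathcal O(L\|w\|^2)$ and $\|\nabla f_k(w)\|=\mathcal O(L\|w\|)$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $\eta\in(0,1]$, set

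$$\chi(w)=\chi_0\big(\eta\log(\|w\|/r_0)\big),\qquad F_k(w)=\mu\|w\|^2+\chi(w)f_k(w),$$

with $\chi(0)=1$. We have $\|\nabla\chi\|=\mathcal O(\eta/\|w\|)$ and $\|\nabla^2\chi\|=\mathcal O(\eta/\|w\|^2)$. So almost everywhere $\nabla^2(\chi f_k)$ differs from $\chi\nabla^2f_k$ by $\mathcal O(\eta L)$ in norm. Choose $\eta$ to make this at most $\mu$. Then $F_k$ is $\mu$-strongly convex and $L$-smooth. It does not depend on the frame outside the ball of radius $r_1=r_0e^{1/\eta}$.

*The minimizer.* Let $v^*$ minimize $Q(v)=\mu\|v\|^2+\lambda\sum_j\phi(v_{j-1}-v_j)$ over $\mathbb R^J$. By the choice of $\zeta$ and since $|\phi'(t)-t|\le\tau$, the gradient of $Q$ at $(\rho\zeta^j)_{j=1}^J$ has norm at most $\lambda\rho\zeta^{J+1}+2\lambda\tau\sqrt J$. Take $J$ large and then $\tau$ small. Strong convexity of $Q$ gives

$$\|v^*\|<D,\qquad\|(v_j^*)_{j>T}\|\ge\zeta^TD/4.$$

Since $\chi=1$ on the ball of radius $D$, the minimizer of $F$ is $w^*=\sum_jv_j^*u_j$.

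*A truncated run.* Consider the run in which the gradients of round $t$ omit all links $j>t$. By induction, everything computed up to round $t$ depends on the frame only through $u_1,\dots,u_t$. More precisely, in round $t$:

- The group owning link $t$ makes queries that depend on $u_1,\dots,u_t$. Its omitted links involve only later vectors.
- The other group makes queries that depend on $u_1,\dots,u_{t-1}$. Its omitted links again involve only later vectors.

Given the earlier vectors, each later vector is uniform on the unit sphere of a subspace of dimension at least $d-J$. So, for a query $w$ with $\|w\|\le r_1$, it satisfies $|\langle u_j,w\rangle|>\tau/2$ with probability at most $4r_1^2/(\tau^2(d-J))$.

For large $d$, with probability at least $3/4$ none of these at most $KETJ$ events occurs. In that case the omitted links affect no gradient, and the truncated run equals the true run.

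Negating all $u_j$ with $j>T$ preserves the law of the frame and the truncated output, but moves $w^*$ by at least $\zeta^TD/2$. So the truncated output is at distance at least $\zeta^TD/4$ from $w^*$ with probability at least $1/2$. The true output is that far with probability at least $1/4$. The error is therefore at least $\mu D^2\zeta^{2T}/128$. ■

Let $T^*(\epsilon)$ be the least $T$ such that, in every dimension, some $T$-round algorithm has error at most $\epsilon$ under Assumptions 1–3. Define

$$T_0=\sqrt\kappa\log\frac{\mu D^2}\epsilon+\frac{\sigma^2}{\mu KE\epsilon},\qquad B_\epsilon=\min\Big\{B,\ \frac{P^2}{(P-2B)^2}\log\frac{LD^2}\epsilon\Big\}.$$

**Theorem 3.** *Let $K\ge2$, $\kappa\ge100$, $1\le B<P/2$ and $0<\epsilon\le2^{-14}\mu D^2$. In either format, with absolute constants:*

*(a) Against a dynamic adversary, $T^*(\epsilon)=\Theta(T_0+B)$, with or without a seed.*

*(b) Against a static adversary with a seed, $T^*(\epsilon)=\Theta(T_0+B_\epsilon)$.*

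*(c) Against a static adversary without a seed, $T^*(\epsilon)$ is $\Omega(T_0+B_\epsilon)$ and $\mathcal O(T_0+B)$. These bounds match if $P-2B\le2\sqrt B$ or $B\le T_0$.*

*Proof.* In all cases, Theorem 2 gives $\mathcal O(T_0+B)$ and Lemma 7 gives $\Omega(T_0)$. The first part of Lemma 6 completes (a).

For a static adversary with $\gamma\le1/2$, Lemma 6 gives

$$T\ge\min\Big\{\frac B4,\ \frac{\log(LD^2/(8\epsilon))}{34\gamma^2}\Big\}=\Omega(B_\epsilon).$$

For $\gamma>1/2$, we have $B_\epsilon\le4\log\kappa+4\log(\mu D^2/\epsilon)=\mathcal O(T_0)$. This proves the lower bounds in (b) and (c). If $P-2B\le2\sqrt B$, then $\gamma^{-2}\ge B$ and so $B_\epsilon=B$. This completes (c).

For the upper bound in (b), put $b=\lceil\gamma^{-2}\log(4LD^2/\epsilon)\rceil$. If $b\ge B$, Theorem 2 suffices. Otherwise, use the seed to draw $2b+1$ distinct PSs.

Hoeffding's inequality [19] states that the mean of $N$ draws without replacement from a $\{0,1\}$-valued population exceeds its expectation by $t$ with probability at most $e^{-2Nt^2}$. Take $t=\gamma/2$. More than $b$ of the chosen PSs are then Byzantine with probability at most $e^{-\gamma^2b}\le\epsilon/(4LD^2)$.

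Run Fed-RA on these PSs with parameter $b$ and target error $\epsilon/2$, and project the output onto $X$. Projection leaves $x_R\in X$ unchanged, and every point of $X$ has $F-F^*\le2LD^2$. The error is thus at most $\epsilon$ after $\mathcal O(T_0+b)$ rounds. ■

## VI. An Error Floor for Fed-MS

We compare the two algorithms on an instance that can be solved exactly.

**Settings.** Let $K=P=3$, $B=E=d=1$ and $w_0=0$. Let $F_k(w)=\frac12(w-c_k)^2$ with $(c_0,c_1,c_2)=(-1,0,1)$ and exact gradients. Then $F(w)-F^*=w^2/2$, and [1, Theorem 1] prescribes the step size $\eta_t=2/(8+t)$. Fed-MS is undefined when a PS receives no upload, so we redraw such assignments. Skipping those rounds gives the same limit. The Byzantine PS always sends the value 2.

**Result.** All iterates stay in $[-1,1]$, so the assumptions of [1] hold with $G=2$. The trimmed mean is the larger of the two benign models. Hence

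$$w_{t+1}=(1-\eta_t)w_t+\eta_tZ_t,$$

where $Z_t$ equals 1 with probability $2/3$ and 0 otherwise. Since $\sum_t\eta_t=\infty$, we get $\mathbb Ew_t\to2/3$. Jensen's inequality gives

$$\liminf_{t\to\infty}\ \mathbb EF(w_t)-F^*\ge2/9.$$

So [1, Theorem 1] does not hold as stated. Equation (22) in its proof drops a cross term that need not vanish for a biased estimate. On the same instance, Theorem 2 shows that the error of Fed-RA decays exponentially.

## VII. Conclusion

Under sparse uploading, a Byzantine minority of PSs costs at most $64B$ additional rounds when uploads carry a constant-size header. Without the header, the relative overhead vanishes as $R/B$ grows. For smooth, strongly convex objectives, this gives the accelerated trusted-server rate with linear speedup in $K$ and $E$. The resulting round complexity is optimal in the regimes listed in Theorem 3.

Our analysis assumes honest, synchronized clients and exact arithmetic, and the constants are not optimized. Fed-RA sends all $K$ uploads of a round to the same PS, whereas Fed-MS spreads them out. The optimal complexity remains open for a static adversary without a shared seed when $B$ is much larger than $T_0+B_\epsilon$.
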